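# The Topology of Statistical Success

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genin and Kelly [9] showed that verification, limiting verification and solution in the limit are possible from random samples exactly when they are possible from true propositional information in the weak topology. We ask whether *any* criterion of success separates the two kinds of information. For problems with finitely many answers, no Borel criterion does. Each such criterion has a positive level of error such that, if a feasible statistical method meets the criterion at that level, then a propositional method meets it without fail. For problems with infinitely many answers the equivalence is false. The proof rests on a derandomization theorem for infinite games, which also shows that randomized Wadge reducibility with small error coincides with Wadge reducibility.

## 1 Success from Propositional Information

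We adapt the framework of [1, 9, 11] so that the criterion of success is a variable. Let $W$ be a set of worlds, topologized by a countable basis $\mathcal E$ of *information states*. A *stream* for world $w$ is a sequence $E_0\supseteq E_1\supseteq\cdots$ of information states that forms a neighborhood base at $w$. A *problem* is a finite or countable partition $\mathcal Q=(Q_i)$ of $W$ into *answers*.

At each stage an inquirer emits an element of $\mathbb N=\{0,1,2,\dots\}$. Zero stands for silence, and positive integers code reports of any kind. The *transcript* of an output sequence $y\in\mathbb N^{\mathbb N}$ is the finite or infinite sequence left when its zeros are deleted.

A *criterion* $\mathcal S=(S_i)$ assigns to each answer a Borel set $S_i\subseteq\mathbb N^{\mathbb N}$, membership in which depends only on the transcript. The set $S_i$ consists of the behaviors that count as successful when $Q_i$ is true. These sets may overlap. Call $\mathcal S$ *forgiving* iff every $S_i$ is closed under prefixing finite words.

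**Example 1.1.** The three criteria of [9] take the following form.

- To *verify* $H$, produce a nonempty transcript iff $H$ is true.
- To *verify $H$ in the limit*, produce an infinite, eventually constant transcript iff $H$ is true.
- To *solve* $\mathcal Q$, produce an infinite transcript that is eventually constant at the true answer.

The last two are forgiving.

**Example 1.2.** One may demand a solution with at most $m$ retractions, or a solution that lowers a counter, started at a given countable ordinal, with each retraction. One may ask for rational credences that tend to $1$ iff $H$ is true, or ask that the true answer be reported with limiting frequency one. Most generally, for any Borel set $B$, one may ask for a transcript that lies in $B$ iff $H$ is true.

A *propositional method* $L$ maps finite sequences of information states to $\mathbb N$. As in [1], it may remember earlier states. Say that $L$ *meets* $\mathcal S$ on $\mathcal Q$ iff:

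**P.** For every $i$, every $w\in Q_i$ and every stream $(E_t)$ for $w$, the sequence $(L(E_0,\dots,E_t))_t$ lies in $S_i$.

## 2 Success from Statistical Information

### 2.1 Worlds and the Weak Topology

We keep the assumptions of [9] throughout. The sample space $\Omega$ is separable and metrizable, $W$ is a set of Borel probability measures on $\Omega$, and samples are i.i.d. A Borel set $B\subseteq\Omega^n$ is *almost surely clopen* iff its boundary is $\mu^n$-null for every $\mu\in W$. Such sets form an algebra. We assume that $\Omega$ has a countable basis of almost surely clopen sets, and write $\mathcal A$ for the algebra that this basis generates.

By [9, Lemma 2.1], the sets $\{\mu\in W:\mu(A)\in(a,b)\}$, for $A\in\mathcal A$ and rational $a,b$, form a sub-basis for the weak topology on $W$. We take their finite intersections as the information states.

### 2.2 Feasible Methods

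A *feasible method* is a sequence of maps $\lambda_n:\Omega^n\to\mathbb N$ whose level sets are almost surely clopen. It *meets $\mathcal S$ on $\mathcal Q$ with error $\alpha$* iff:

**S.** For every $i$ and every $\mu\in Q_i$,
$$\mu^\infty\big[(\lambda_n(\omega_1,\dots,\omega_n))_{n\ge1}\in S_i\big]\ge1-\alpha .$$

Our question is whether P is achievable exactly when S is achievable for every $\alpha>0$. The difficult direction is from S to P. One cannot fix a lucky outcome of the randomness in advance, since the unlucky outcomes vary with the world. Nor can one take a majority vote at each stage, since the majority of several successful output sequences need not be successful.

## 3 Randomized Strategies

A *strategy* is a map $\sigma:\mathbb N^{\mathbb N}\to\mathbb N^{\mathbb N}$ such that $\sigma(x)_t$ depends only on $x_0,\dots,x_t$. It is a *contraction* iff $\sigma(x)_t$ depends only on $x_0,\dots,x_{t-1}$. The composite of a strategy and a contraction, in either order, is a contraction. Once $\mathcal E$ is coded by integers, propositional methods are just strategies.

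Let $R=2^{\mathbb N}$ carry the fair coin measure $\mathbb P$. A *random strategy* is a Borel map $(r,x)\mapsto\varphi_r(x)$ on $R\times\mathbb N^{\mathbb N}$ such that every $\varphi_r$ is a strategy. *Random contractions* are defined likewise.

## 4 Results

The first theorem answers the question for finite problems. No definability assumption is made on $W$ or on the answers.

**Theorem 4.1.** *Let $\mathcal S=(S_1,\dots,S_k)$ be a criterion. There is $\alpha_{\mathcal S}>0$, depending only on $\mathcal S$, such that for all $\Omega$ and $W$ as in Section 2 and every problem $\mathcal Q=(Q_1,\dots,Q_k)$, the following are equivalent:*

1. *some feasible method meets $\mathcal S$ on $\mathcal Q$ with error $\alpha_{\mathcal S}$;*
2. *for every $\alpha>0$, some feasible method meets $\mathcal S$ on $\mathcal Q$ with error $\alpha$;*
3. *some propositional method meets $\mathcal S$ on $\mathcal Q$ in the weak topology.*

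*If $\mathcal S$ is forgiving, these are also equivalent to:*

4. *some feasible method meets $\mathcal S$ on $\mathcal Q$ with error $0$.*

The last clause accounts for the absence of a significance level from the two limiting theorems of [9]. The critical level can also be attached to the problem instead of the criterion.

**Theorem 4.2.** *Suppose that $\Omega$ is Polish and that $\mathcal Q$ has finitely many answers, each Borel in the space of probability measures on $\Omega$. There is $\alpha_{\mathcal Q}>0$ such that every criterion met on $\mathcal Q$ by a feasible method with error $\alpha_{\mathcal Q}$ is met on $\mathcal Q$ by a propositional method.*

Finiteness cannot be dropped, and no single level serves for all criteria and all problems. Both failures occur for coin tossing.

**Theorem 4.3.** *Let $\Omega=\{0,1\}$.*

1. *There are a problem with infinitely many answers and a criterion with disjoint sets $S_i$ that can be met with every positive error, but not by a propositional method.*
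2. *For every $m\ge2$, there is a problem with two answers on which solution with at most $m$ retractions can be achieved with every error above $1/m$, but not by a propositional method.*

Theorem 4.1 is derived from a statement that does not mention statistics.

**Theorem 4.4.** *Let $S_1,\dots,S_k\subseteq\mathbb N^{\mathbb N}$ be Borel. There is $\alpha>0$ such that for every random strategy $\varphi$ there is a strategy $\sigma$ satisfying, for all $x$ and $i$,*
$$\mathbb P\{r:\varphi_r(x)\in S_i\}\ge1-\alpha\quad\Longrightarrow\quad\sigma(x)\in S_i .$$

**Corollary 4.5.** *For every Borel $g:\mathbb N^{\mathbb N}\to\{1,\dots,k\}$ there is $\alpha>0$ with the following property. Suppose that $f:\mathbb N^{\mathbb N}\to\{1,\dots,k\}$, that $(F_r)_{r\in R}$ is a jointly Borel family of continuous self-maps of $\mathbb N^{\mathbb N}$, and that $\mathbb P\{r:g(F_r(x))=f(x)\}\ge1-\alpha$ for every $x$. Then $f=g\circ G$ for some continuous $G$.*

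Most of the work goes into the next theorem. Each $\psi_r$ in it has a fixed point, but that point depends on $r$. The theorem provides a substitute that is chosen before $r$ is drawn.

**Theorem 4.6.** *For every Borel map $c$ from $\mathbb N^{\mathbb N}$ to a finite set, there is $\alpha>0$ such that every random contraction $\psi$ has a point $y$ with*
$$\mathbb P\{r:c(\psi_r(y))=c(y)\}>\alpha .$$

## 5 Related Work

The closest statistical results are those of Genin and Kelly [9], the $F_\sigma$ criterion of Dembo and Peres [6], and the characterizations of Boeken, Skapinakis, Genin and Mooij [4]. The last of these dispenses with the almost surely clopen basis by using tests with open decision regions. Genin [8] also studies retractions. Each of these works treats particular criteria within the first two Borel levels. We know of no earlier result covering all Borel criteria. On the propositional side, Kelly [11] relates success criteria to Borel complexity and to the games of Wadge [19].

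Probabilistic and deterministic computable learners are compared for specific criteria by Pitt [16] and by Wiehagen, Freivalds and Kinber [20]. That randomness can save retractions, as in Theorem 4.3(2), goes back to [20]. Random advice in computable analysis is studied in [5]. Ben-David et al. [2] use determinacy to derandomize online algorithms against an adversary who sees the algorithm's moves. A world is fixed before the sample is drawn, so our hypothesis is weaker, and determinacy alone does not suffice. Selivanov [18] proves that the levels of the Wadge hierarchy of partitions are preserved by continuous open surjections, which can be viewed as an error-free, Baire category relative of Corollary 4.5.

The deterministic prototype of Proposition A.1 below is the infinite Borel chromatic number of the shift graph, which Kechris, Solecki and Todorčević [10] derive from the Galvin–Prikry theorem. For any fixed probability measure, three colors suffice for that graph off a null set [15], which obstructs a direct reduction of our case to theirs by Fubini's theorem. Composing infinitely many strategies is the device of Martin and Monk, as developed in [7]. Realizing ultrafilters by Baire category is the method of Rasiowa and Sikorski [17], applied to Markov kernels in [12]. Lemma A.4 uses the usual Skorokhod construction.

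## 6 Conclusion

For problems with finitely many answers, feasible statistical inference at small error has exactly the power of inference from true information in the weak topology, under every Borel criterion. Any propositional possibility or impossibility theorem for such a criterion therefore transfers to statistics. The proof gives no numerical value for $\alpha_{\mathcal S}$. Computing the best value from the structure of $\mathcal S$ remains open.

## A Proofs and Lemmas

### A.1 Recurrence for Borel Colorings

A *system* is a compact, Hausdorff, zero-dimensional space $Z$ with positive linear operators $T_1,T_2,\dots$ on $C(Z)$ such that $T_n1=1$. For a word $s=n_1\cdots n_l$, put $T_s=T_{n_1}\cdots T_{n_l}$, the empty word giving the identity. Let $\pi_s(z,\cdot)$ be the Radon probability measure representing $f\mapsto T_sf(z)$.

For open $U$, the number $\pi_s(z,U)$ is the supremum of $T_s1_V(z)$ over clopen $V\subseteq U$. So $\pi_s(\cdot,U)$ is lower semicontinuous, and $\pi_s(\cdot,F)$ is upper semicontinuous for closed $F$.

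A *morphism* of systems is a continuous $\theta:Z'\to Z$ with $T_n(f\circ\theta)=(T_nf)\circ\theta$ for all $n$ and $f$. By uniqueness in the Riesz theorem, a morphism satisfies
$$\pi_s(z',\theta^{-1}A)=\pi_s(\theta z',A)\qquad\text{for Borel }A\subseteq Z.\tag{1}$$
Call $z$ *recurrent* iff $\sup_n n\,\pi_n(z,V)=\infty$ for every clopen neighborhood $V$ of $z$.

**Proposition A.1.** *Let $Z_0$ be a metrizable system with a recurrent point $z_0$, and let $c$ be a Borel map from $Z_0$ to a finite set. Then there are $y\in Z_0$ and $n$ with $\pi_n(y,\{c=c(y)\})>1/n$.*

For continuous $c$ one can take $y=z_0$. In general we enlarge the system until $c$ is continuous off a negligible set, while retaining a recurrent point.

**One enlargement.** Given a system $Z$, let $\mathcal C(Z)$ be the Boolean algebra generated by its open sets. Let $Z^+$ be the Stone space of ultrafilters on $\mathcal C(Z)$. Its clopen sets are $A^\sharp=\{p:A\in p\}$, for $A\in\mathcal C(Z)$.

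Let $B(Z)$ be the uniform closure of the $\mathcal C(Z)$-simple functions, and write $p(f)$ for the limit of $f\in B(Z)$ along $p$. This identifies $B(Z)$ with $C(Z^+)$. The space $B(Z)$ contains all bounded semicontinuous functions, and the indicators of open sets span a dense subspace. Hence
$$T_n^+f(z)=\int f\,d\pi_n(z,\cdot)$$
maps $B(Z)$ into itself and makes $Z^+$ a system.

The same formula holds with any word $s$ in place of $n$. For indicators of open sets, this follows by induction from monotone convergence for increasing nets of continuous functions, which holds for Radon measures. Linearity and continuity give the rest. Thus, writing $p_s(A)=p(\pi_s(\cdot,A))$, the kernels of $Z^+$ satisfy
$$\pi_s(p,A^\sharp)=p_s(A).\tag{2}$$

Each $p$ converges to a unique point of $Z$, and we say that $p$ *lies over* that point. The point belongs to every closed member of $p$, and for continuous $f$ the number $p(f)$ is the value of $f$ there. So the limit map $Z^+\to Z$ is a surjective morphism.

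Call $A\in\mathcal C(Z)$ *large at $p$* iff $\sup_n n\,p_n(A)=\infty$. The sets that are not large at $p$ form an ideal. By (2), $p$ is recurrent iff all its members are large at $p$.

**Lemma A.2.** *Over every recurrent $z\in Z$ lies a recurrent $p\in Z^+$ with the following maximality property: any recurrent $p'\in Z^+$ that contains all closed members of $p$ equals $p$.*

*Proof.* Let $\mathcal L$ be either the lattice of open sets or the lattice of closed sets. Write $p\le p'$ iff $p\cap\mathcal L\subseteq p'$. This is a partial order, since $\mathcal L$ generates $\mathcal C(Z)$. Moreover,
$$p\le p',\ A\in\mathcal L\quad\Longrightarrow\quad p_n(A)\le p'_n(A).\tag{3}$$
Indeed, let $f=\pi_n(\cdot,A)$. In the open case, the sets $\{f>a\}$ are open and $p(f)=\sup\{a:\{f>a\}\in p\}$. In the closed case, use $\{f\ge a\}$.

Call $p$ *$\mathcal L$-recurrent* iff every member of $p\cap\mathcal L$ is large at $p$. A nonempty chain of $\mathcal L$-recurrent points, viewed as a net, converges in $Z^+$, because each member of $\mathcal L$ is eventually in or always out. The limit is an upper bound, and its trace on $\mathcal L$ is the union of the traces. By (3) it is $\mathcal L$-recurrent. By Zorn's lemma, every $\mathcal L$-recurrent point lies below a maximal one.

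We claim that a maximal $\mathcal L$-recurrent $p$ is recurrent. The filter generated by $p\cap\mathcal L$ misses the ideal of sets not large at $p$. So it extends to an ultrafilter $p'\ge p$ all of whose members are large at $p$. By (3), $p'$ is $\mathcal L$-recurrent. Hence $p'=p$, which proves the claim.

The principal ultrafilter at $z$ is $\mathcal L$-recurrent for the open lattice. So some recurrent $p^0$ contains every open neighborhood of $z$. Now use the closed lattice, and take a maximal $\mathcal L$-recurrent $p\ge p^0$. It is recurrent, it contains every clopen neighborhood of $z$, and it has the stated maximality property. ∎

*Proof of Proposition A.1.* **The tower.** Define systems $Z_\xi$ with recurrent points $z_\xi$, for $\xi\le\omega_1$. Put $Z_{\xi+1}=Z_\xi^+$, and choose $z_{\xi+1}$ over $z_\xi$ by Lemma A.2.

At a limit ordinal, take the inverse limit and the thread of the earlier points. Functions that factor through an earlier stage are dense, so the operators extend. Every clopen set comes from an earlier stage, so the thread is recurrent. Write $z^*=z_{\omega_1}$.

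Call a clopen $V\subseteq Z_{\omega_1}$ *null* iff $\pi_s(z^*,V)=0$ for all words $s$. Let $K$ be the complement of the union of the null clopen sets. It is compact and contains $z^*$.

Suppose that $V$ is null, and let $f=T_n1_V$. Then $T_sf(z^*)=0$ for all $s$. On a clopen subset of $\{f>0\}$, the function $f$ is bounded away from zero, so that subset is null. Hence $f$ vanishes on $K$. By inner regularity, $\pi_n(z,K)=1$ for all $z\in K$.

Thus $K$ is a system, $z^*$ is recurrent in it, and the projections $\theta_\xi:K\to Z_\xi$ are morphisms. By construction,
$$\text{every nonempty clopen }V\subseteq K\text{ has }\pi_s(z^*,V)>0\text{ for some }s.\tag{4}$$

By Lemma A.2, fix a recurrent $q\in K^+$ over $z^*$. For clopen $V\subseteq K$, continuity gives $q_s(V)=\pi_s(z^*,V)$. Call a closed set $D\subseteq K$ *thin* iff $q_s(D)=0$ for all words $s$.

**Claim 1.** *If $D$ is thin, $t$ is a word and $\varepsilon>0$, then $\{z\in K:\pi_t(z,D)\ge\varepsilon\}$ is closed and nowhere dense. In particular, $D$ is nowhere dense.*

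The set is closed by upper semicontinuity. Suppose that it contains a nonempty clopen $V$, and choose $s$ by (4). For every clopen $V'\supseteq D$ we have $T_t1_{V'}\ge\varepsilon1_V$, and so $T_{st}1_{V'}\ge\varepsilon T_s1_V$. Taking the infimum over $V'$ gives $\pi_{st}(\cdot,D)\ge\varepsilon\,\pi_s(\cdot,V)$. Therefore $q_{st}(D)\ge\varepsilon\,\pi_s(z^*,V)>0$, contrary to thinness. The last assertion is the case of the empty word $t$.

**Claim 2.** *If $V_1,V_2,\dots\subseteq K$ are clopen, there is a clopen $V\subseteq\bigcap_jV_j$ such that $\bigcap_jV_j\setminus V$ is thin.*

Each $V_j$ is the trace of a clopen subset of $Z_{\omega_1}$, so it comes from a countable stage. Hence $\bigcap_jV_j=\theta_\xi^{-1}F$ for some $\xi<\omega_1$ and some closed $F\subseteq Z_\xi$. For every closed $G\subseteq Z_\xi$ we have
$$\theta_{\xi+1}^{-1}(G^\sharp)\subseteq\theta_\xi^{-1}G.\tag{5}$$
Put $V=\theta_{\xi+1}^{-1}(F^\sharp)$, and consider
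$$q'=\{A\in\mathcal C(Z_\xi):\theta_\xi^{-1}A\in q\}\in Z_{\xi+1}.$$
By (1), $q'_s(A)=q_s(\theta_\xi^{-1}A)$, so $q'$ is recurrent.

If $G$ is a closed member of $z_{\xi+1}$, the left side of (5) is a clopen neighborhood of $z^*$. It therefore belongs to $q$, and so $G\in q'$. The maximality of $z_{\xi+1}$ now gives $q'=z_{\xi+1}$. Using (2) and (1), for every $s$,
$$q_s(\theta_\xi^{-1}F)=q'_s(F)=\pi_s(z_{\xi+1},F^\sharp)=\pi_s(z^*,V)=q_s(V).$$
So the closed set $\theta_\xi^{-1}F\setminus V$ is thin, as claimed.

**Returning to $Z_0$.** Consider the subsets of $K$ that agree with a clopen set outside a countable union of thin sets. By Claim 2 they form a $\sigma$-algebra. Since $Z_0$ is metrizable, its clopen sets generate its Borel sets, so this $\sigma$-algebra contains each set $\theta_0^{-1}\{c=i\}$.

Choose clopen sets $U_i$ that agree with these sets outside a single countable union $N$ of thin sets. By Claim 1, both $N$ and the sets $\{z:\pi_n(z,N)>0\}$ are meager.

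The complement of $\bigcup_iU_i$ is clopen and meager, hence empty. Choose $i$ with $z^*\in U_i$. By recurrence, for some $n$ the open set
$$O=\{z\in U_i:\pi_n(z,U_i)>1/n\}$$
contains $z^*$. The Baire category theorem gives $z\in O\setminus N$ with $\pi_n(z,N)=0$. Put $y=\theta_0(z)$. Then $c(y)=i$, and by (1),
$$\pi_n(y,\{c=i\})=\pi_n(z,U_i)>1/n.\qquad∎$$

### A.2 Derandomization

*Proof of Theorem 4.6.* Suppose not. Then for every $n\ge1$ there is a random contraction $\psi^n$ with
$$\mathbb P\{r:c(\psi^n_r(y))=c(y)\}\le1/n\qquad\text{for all }y.\tag{6}$$
Let $M$ be the one-point compactification of $\{1,2,\dots\}\times R$, with added point $\infty$. Make $Z_0=M^{\mathbb N}$ a metrizable system by setting
$$T_nf(z)=\int f\big((n,r)^\frown z\big)\,d\mathbb P(r).$$
The point $z_0=(\infty,\infty,\dots)$ is recurrent, because each of its neighborhoods has $\pi_n(z_0,\cdot)$-measure one for large $n$.

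Put $\psi_{(n,r)}=\psi^n_r$, and let $\psi_\infty$ be a constant map. For $z=(a_0,a_1,\dots)\in Z_0$, define
$$\Lambda(z)=\lim_{l\to\infty}\psi_{a_0}\circ\cdots\circ\psi_{a_l}(0,0,\dots).$$
The first $l+1$ output coordinates of a composite of $l+1$ contractions do not depend on its argument. So the limit exists, $\Lambda$ is Borel, and $\Lambda(a^\frown z)=\psi_a(\Lambda(z))$.

Apply Proposition A.1 to $c\circ\Lambda$. It gives $z$ and $n$ such that (6) fails at $y=\Lambda(z)$. ∎

We use Martin's theorem [13]: in an infinite game with alternating moves in $\mathbb N$ and a Borel winning condition, one player has a winning strategy. In our games Nature plays $x_0$, the learner plays $y_0$, Nature plays $x_1$, and so on. A way of playing for the learner is a strategy $x\mapsto y$, and one for Nature is a contraction $y\mapsto x$.

*Proof of Theorem 4.4.* Let $c(y)=\{i:y\in S_i\}$, and take $\alpha$ from Theorem 4.6. Given $\varphi$, define the Borel sets
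$$X_i=\big\{x:\mathbb P\{r:\varphi_r(x)\in S_i\}\ge1-\alpha\big\}.$$
Let the learner win iff $y\in S_i$ for every $i$ with $x\in X_i$.

Suppose that Nature wins with a contraction $h$. For every $y$ there is then an $i$ with $h(y)\in X_i$ and $y\notin S_i$. So $c(\varphi_r(h(y)))\ne c(y)$ with probability at least $1-\alpha$. The random contraction $\varphi_r\circ h$ contradicts Theorem 4.6. Hence the learner has a winning strategy, which is the required $\sigma$. ∎

*Proof of Corollary 4.5.* Let $S_i$ consist of the sequences whose transcript is infinite and, after subtracting one from each entry, lies in $g^{-1}(i)$. Take $\alpha$ from Theorem 4.4.

Let $\varphi_r$ emit one plus the next coordinate of $F_r(x)$ if the input read so far determines that coordinate, and emit $0$ otherwise. By continuity, determination can be checked on a countable dense set of inputs, so $\varphi$ is Borel. Continuity also ensures that every coordinate is eventually emitted.

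Theorem 4.4 gives a strategy with $\sigma(x)\in S_{f(x)}$ for all $x$. Its transcripts are all infinite, so they depend continuously on $x$. Subtracting one from each entry gives $G$. ∎

### A.3 The Statistical Setting

The next two lemmas simulate each kind of information with the other.

**Lemma A.3.** *For every propositional method $L$ and every $\alpha>0$, there is a feasible method with the following property in every world $\mu$. Almost surely, its transcript is a finite word followed by the transcript of $L$ on some stream for $\mu$. With probability at least $1-\alpha$, the finite word is empty.*

*Proof.* Enumerate $\mathcal A$ as $A_1,A_2,\dots$. Let $f_{n,j}$ be the relative frequency of $A_j$ among the first $n$ samples, and let $t_n=1/\lfloor n^{1/4}\rfloor$. Put
$$I_{n,j}=[f_{n,j}-t_n,\,f_{n,j}+t_n],\qquad G_n=\{\nu\in W:|\nu(A_j)-f_{n,j}|<2t_n\text{ for all }j\le n\}.$$
Call stage $n$ *good* iff $\mu(A_j)\in I_{n,j}$ for all $j\le n$. By Hoeffding's inequality [14], stage $n$ is bad with probability at most $2ne^{-2\sqrt n}$. Choose $n_0$ so that these bounds sum to at most $\alpha$ over $n\ge n_0$.

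The method is silent before stage $n_0$. It keeps a starting stage $m$, initially $n_0$. At stage $n\ge n_0$, it resets $m$ to $n$ if, for some $j\le n$, the intervals $I_{l,j}$ with $\max(m,j)\le l\le n$ have no common point. It then emits
$$L(G_m,\ G_m\cap G_{m+1},\ \dots,\ G_m\cap\cdots\cap G_n).$$
This output depends only on which of the first $n$ samples lie in which of $A_1,\dots,A_n$. So the method is feasible.

Almost surely there are only finitely many bad stages. A reset after the last bad stage is the last reset, so $m$ has a final value. For that value and each $j$, compactness gives a point common to all $I_{l,j}$ with $l\ge\max(m,j)$. That point is $\mu(A_j)$, because the intervals eventually contain $\mu(A_j)$ and their lengths tend to zero.

Hence $\mu\in G_l$ for all $l\ge m$. Since $t_l\to0$, the successive intersections form a stream for $\mu$. Finally, with probability at least $1-\alpha$ all stages from $n_0$ on are good, and then no reset occurs. ∎

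**Lemma A.4.** *For every feasible method $\lambda$ there is a random strategy $\varphi$ such that, whenever $x$ is a stream for $\mu$, the transcript of $\varphi_r(x)$ has the same distribution as the transcript of $\lambda$ under $\mu^\infty$.*

*Proof.* For a word $u\in\mathbb N^n$, let $P_\mu(u)$ be the probability that the output of $\lambda$ begins with $u$. That event is almost surely clopen in $\Omega^n$. Weak convergence $\mu_j\Rightarrow\mu$ implies $\mu_j^n\Rightarrow\mu^n$ [3, Theorem 2.8], and the weak topology is metrizable. So $\mu\mapsto P_\mu(u)$ is continuous.

Put $J_\varnothing(\mu)=(0,1)$. Cut each $J_u(\mu)$, from left to right, into open intervals $J_{u0}(\mu),J_{u1}(\mu),\dots$ of lengths $P_\mu(u0),P_\mu(u1),\dots$. Each endpoint is a finite sum of such probabilities, so it is continuous in $\mu$.

Read $r\in R$ as a real number in binary. For fixed $\mu$ and all but countably many $r$, there is a unique $y(\mu,r)\in\mathbb N^{\mathbb N}$ such that $r\in J_u(\mu)$ for all its initial segments $u$. Its distribution is that of the output of $\lambda$.

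The strategy $\varphi_r$ keeps a word $u$, initially empty. On reading a nonempty state $E$, it checks whether some $j$ satisfies $r\in\bigcap_{\nu\in E}J_{uj}(\nu)$. There is at most one such $j$. If there is one, the strategy emits $j$ and appends it to $u$. In all other cases it emits $0$ and leaves $u$ unchanged. Each of these countably many intersections is an interval, so $\varphi$ is Borel.

Let $x=(E_t)$ be a stream for $\mu$, and let $y(\mu,r)$ be defined. Since $\mu\in E_t$ for all $t$, the stored word is always an initial segment of $y(\mu,r)$. For each initial segment $v$ of $y(\mu,r)$, the set $\{\nu:r\in J_v(\nu)\}$ is a neighborhood of $\mu$, so it eventually includes $E_t$. The stored word therefore grows without bound. Hence $\varphi_r(x)$ is $y(\mu,r)$ with zeros inserted. ∎

*Proof of Theorem 4.1.* Let $\alpha_{\mathcal S}$ be the constant of Theorem 4.4.

*1 implies 3.* Take $\varphi$ from Lemma A.4. If $x$ is a stream for a world in $Q_i$, then $\varphi_r(x)\in S_i$ with probability at least $1-\alpha_{\mathcal S}$. So the strategy $\sigma$ of Theorem 4.4 satisfies P.

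*3 implies 2, and 3 implies 4 when $\mathcal S$ is forgiving.* Apply Lemma A.3.

*4 implies 2, and 2 implies 1.* Each conclusion weakens its hypothesis. ∎

*Proof of Theorem 4.2.* Put $c(x)=i$ if $x$ is a stream for a world in $Q_i$, and $c(x)=0$ if $x$ is not a stream.

We first check that $c$ is Borel. Fix a complete metric for the weak topology on all probability measures on $\Omega$, and choose a point $\nu_E$ in each nonempty information state $E$. The decreasing sequences $x=(E_t)$ of nonempty states with diameters tending to zero form a Borel set. On that set, $\mu(x)=\lim_t\nu_{E_t}$ is a Borel function. Now $c(x)=i\ge1$ iff $x$ is in that set and $\mu(x)\in Q_i\cap\bigcap_tE_t$. This is a Borel condition, because $W$, the answers and the states are Borel.

Let $\alpha_{\mathcal Q}$ be the constant of Theorem 4.6 for $c$. Suppose that a feasible method meets $\mathcal S$ with that error, and take $\varphi$ from Lemma A.4. Let the learner win iff $c(x)=0$ or $y\in S_{c(x)}$.

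Suppose that Nature wins with $h$. Then $c(h(y))\ne0$ and $y\notin S_{c(h(y))}$ for every $y$. If $c(x)=0$, then $c(h(\varphi_r(x)))\ne c(x)$ for every $r$. If $c(x)=i\ge1$, then with probability at least $1-\alpha_{\mathcal Q}$ we have $\varphi_r(x)\in S_i$, and hence $c(h(\varphi_r(x)))\ne i$.

So the random contraction $h\circ\varphi_r$ contradicts Theorem 4.6. The learner therefore has a winning strategy, and that strategy satisfies P. ∎

### A.4 The Counterexamples

*Proof of Theorem 4.3.* Identify a coin with its bias. The weak topology is then the usual one, and every statistical method is feasible.

*Part 1.* Partition $W=\mathbb Q\cap[1/3,2/3]$ into dense sets $Q_1,Q_2,\dots$. Let $S_i$ require an infinite transcript that begins with a number other than $i$ and is eventually constant at $i$.

A successful propositional method would make a first report $j$ on some finite part of a stream. The last state it has read contains a world of $Q_j$. That finite part extends to a stream for this world, on which the method fails.

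Every answer is countable, hence a countable union of closed sets. By [9, Theorem 4.3], such a problem has a feasible method that almost surely converges to the true answer in every world. Now wait for $n$ tosses, report a positive integer that codes their outcomes injectively, and follow that method thereafter. The first report is the true answer with probability at most $(2/3)^n$, so the criterion is met with that error.

*Part 2.* Let $W\subseteq[1/3,2/3]$ be compact and of order type $\omega^{m+1}+1$. Let $\rho:W\to\{0,\dots,m+1\}$ be the Cantor–Bendixson rank. The sets $\{\rho\le j\}$ are open, and each world of rank $j+1$ is a limit of worlds of rank $j$. The problem is to find the parity of $\rho$.

Feed a propositional solution a stream for the world of rank $m+1$ until it answers correctly. Then continue with a stream for a world of rank $m$ inside the current state, and so on down to rank $0$. This forces $m+1$ retractions.

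For $1\le j\le m$, let $L_j$ report the parity of the greatest rank occurring in the current state, unless that rank is $j$, in which case it reports the opposite parity. Along a stream for $\mu$, the greatest rank is nonincreasing and settles at $\rho(\mu)$. So $L_j$ retracts at most $m-1$ times, and it converges to the truth unless $\rho(\mu)=j$.

Given $\varepsilon>0$, choose $j$ by counting heads modulo $m$ in a long initial block of tosses. For every $m$th root of unity $\zeta\ne1$, the quantity $|1-b+b\zeta|$ is bounded away from $1$ over biases $b\in[1/3,2/3]$. So, for a long enough block, each value of $j$ has probability at most $1/m+\varepsilon$ in every world. On the remaining tosses, simulate $L_j$ by Lemma A.3 with error $\varepsilon$. The total error is at most $1/m+2\varepsilon$. ∎
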